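# Sharp Tracking Limits for Averaged LMS with Predetermined Gains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ljung showed that LMS followed by a slow exponential average of its iterates behaves like recursive least squares (RLS) with a forgetting factor, and hence does not in general track a random walk optimally. We determine how much is gained when the scalar step sizes and averaging weights may be arbitrary numbers chosen in advance. The setting is linear regression with i.i.d. regressors having finite fourth moments, and a slow isotropic random walk. The loss is the ratio of the error to the first order Kalman filter error, in the worst case over directions and over regressor covariances $Q$ with spectrum in $[1,\kappa]$.

LMS and RLS both lose a factor of order $\kappa^{1/4}$. We prove that the smallest loss that averaged LMS can maintain at all late times has order $\kappa^{1/8}$, and that constant gains attain it. The smallest time averaged loss has order $\kappa^{1/16}$. Attaining it requires both averaging and a varying step size, and we attain it by a periodic schedule that, for large $\kappa$, discards most of the data. The smallest median loss has order $\sqrt{\log\kappa}$. Matching bounds are also given for drift covariances proportional to $Q^a$, $|a|<1$.

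## 1 Introduction

A drifting parameter must be estimated from recent data, and the right meaning of "recent" differs between directions in the parameter space. The standard model for this problem is

$$
y(t)=\theta^T(t)\varphi(t)+e(t),\qquad \theta(t)=\theta(t-1)+w(t),\qquad \theta(0)=0. \tag{1}
$$

See [13] for a survey. An inexpensive estimate is given by the LMS algorithm

$$
x(t)=x(t-1)+\mu_t\varphi(t)\bigl(y(t)-\varphi^T(t)x(t-1)\bigr),\qquad x(0)=0. \tag{2}
$$

Its iterates may then be combined in a second round:

$$
\hat\theta(t)=\sum_{k=1}^t a_{t,k}\,x(k). \tag{3}
$$

For a constant parameter, slowly decreasing steps and equal weights give optimal asymptotic accuracy [16], [11]. Ljung [12] studied the tracking case, with a constant step $\mu$ and exponential weights with forgetting factor $1-\rho$. He found two things:

1. For small gains with $\rho\ll\mu$, the estimate (3) is close to the RLS estimate with that forgetting factor.
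2. The scheme therefore typically tracks less accurately than the Kalman filter.

This leaves open whether the second finding is due to that tuning or to the structure (2)–(3) itself. We settle the question by allowing the $\mu_t$ and $a_{t,k}$ to be any real numbers that do not depend on the data. This includes cyclic steps, negative weights and any number of rounds of averaging.

Take i.i.d. regressors, let the spectrum of $Q=E\varphi\varphi^T$ lie in $[1,\kappa]$, and let the drift be slow and isotropic. The best possible loss relative to the Kalman filter, in the worst case over $Q$, then has the following order. Every entry is both an upper and a lower bound.

| Scheme | At all late times | Time average | Median over time |
|---|---|---|---|
| Any steps, no averaging | $\kappa^{1/4}$ | $\kappa^{1/4}$ | $\sqrt{\log\kappa}$ |
| Constant step, any weights | $\kappa^{1/8}$ | $\kappa^{1/8}$ | $\kappa^{1/8}$ |
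| Any steps, any weights | $\kappa^{1/8}$ | $\kappa^{1/16}$ | $\sqrt{\log\kappa}$ |

Thus the algorithm of [12], differently tuned, beats both LMS and RLS by an unbounded factor. Moreover, although the problem is time invariant, no constant step is near optimal for the time averaged error.

The closest earlier work is [12], together with the first order error formulas of [13], [7] and the comparison of LMS and RLS in [4]. Combinations of separate adaptive filters are compared with the Kalman filter in [2]. Gradient methods under drift are studied in [3] (averaging and step decay), [5] (step size schedules), [10] (scalar minimax bounds) and [9], [17] (momentum). For a constant parameter, [6] shows that the last iterate must be poor infinitely often, and [15] studies averaging as a substitute for a final decay of the step.

Our periodic schedule uses familiar ingredients: step decay [6], self-similar schedules [14], [1], and averaging along a cyclic schedule [8]. We know of no earlier tracking bound that covers all schemes (2)–(3) and is sharp in $\kappa$.

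## 2 Optimal Accuracy and Measures of Loss

The following is assumed throughout.

- The sequences $\varphi$, $e$ and $w$ are mutually independent, and each is i.i.d. The dimension is $d$.
- $Ee=0$, $Ee^2=1$, $Ew=0$ and $E|\varphi|^4\le\beta$. The eigenvalues of $Q=E\varphi\varphi^T$ lie in $[1,\kappa]$, where $\kappa\ge2$.
- $R_1=Eww^T=\gamma^2Q^{2b-1}$, where $\gamma>0$ and $0<b<1$.

Isotropic drift corresponds to $b=1/2$. The letters $c$ and $C$ denote positive constants that depend only on $b$. Time intervals are sets of integers.

To first order in $\gamma$, the error covariance of the Kalman filter is the positive solution of $\Pi_*Q\Pi_*=R_1$ (see [12, Section 2] and [13]), namely

$$
\Pi_*=\gamma Q^{b-1}.
$$

This matrix is our benchmark. Let $\Pi(t)=E(\hat\theta(t)-\theta(t))(\hat\theta(t)-\theta(t))^T$. The *loss* $J(t)$ is the smallest number such that $\Pi(t)\le J(t)\Pi_*$. Put

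$$
J_{\max}=\limsup_{t\to\infty}J(t),\qquad J_{\rm av}=\limsup_{N\to\infty}\frac1N\sum_{t=1}^NJ(t).
$$

Let $J_{\rm med}$ be the infimum of those $R$ for which $\{t:J(t)\le R\}$ has lower density at least $1/2$.

With an eigenvalue $\lambda$ of $Q$ we associate

$$
\ell_\lambda=\gamma^{-1}\lambda^{-b},\qquad m_\lambda=\gamma\lambda^{b-1},\qquad\text{so that}\quad \lambda\,\ell_\lambda m_\lambda=1. \tag{4}
$$

In that eigendirection, $\ell_\lambda$ is the optimal memory length, and $m_\lambda$ is both the optimal step and the optimal error.

By the first order formulas in [13], LMS loses the factor $\frac12(\mu/m_\lambda+m_\lambda/\mu)$ in this direction, and RLS loses $\frac12(\rho\ell_\lambda+1/(\rho\ell_\lambda))$. If $1$ and $\kappa$ are eigenvalues, their best losses therefore have orders $\kappa^{(1-b)/2}$ and $\kappa^{b/2}$. Our family of drifts interpolates between $b=0$, where RLS is optimal, and $b=1$, where LMS is optimal.

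## 3 Two Algorithms with a Second Round of Averaging

Both algorithms store only two vectors. They combine (2) with

$$
\hat\theta(t)=(1-\rho_t)\hat\theta(t-1)+\rho_t x(t),\qquad\hat\theta(0)=0. \tag{5}
$$

The first is the algorithm of [12], with the constant gains

$$
\mu=\gamma\kappa^{-b(1-b)/2},\qquad \rho=\kappa^b\mu. \tag{6}
$$

The theorem in [12] requires $\rho/\mu$ to lie below the spectrum of $Q$. Here it is placed inside $[1,\kappa]$.

The second, the *burst algorithm*, has a parameter $q\ge2$, which is a power of two. Let $\tau_0$ and $\tau_p$ be the largest powers of two not exceeding $\ell_\kappa$ and $\ell_1$, respectively, and write $\tau_j=2^j\tau_0$ for $0\le j\le p$. Then $2^p\le2\kappa^b$. Define

$$
\Lambda_j=(\gamma\tau_j)^{-1/b},\qquad \delta_j=\tau_j/q,\qquad h_j=\frac1{\Lambda_j\delta_j}=q\gamma\Lambda_j^{b-1}. \tag{7}
$$

We take $\gamma$ so small that the $\delta_j$ are integers.

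A *burst of level $j$* is an interval $(T-2\delta_j,\,T-\delta_j]$, where $T$ is a positive multiple of $q\tau_j$. Bursts have three properties:

- They are dyadic intervals, so any two are nested or disjoint.
- Each level occupies the fraction $q^{-2}$ of the time.
- A burst of level $j\ge1$ is immediately followed by one of level $j-1$.

Let $j(t)$ be the highest level of a burst containing $t$, and use the step $\mu_t=h_{j(t)}$. If no burst contains $t$, put $j(t)=-1$, $\mu_t=0$ and $\rho_t=1$.

For the second round, let

$$
G_j=\bigl(q^b\,2^{j(1-b)}\bigr)^{1/(2-b)}, \tag{8}
$$

and let $L_j$ be the largest power of two not exceeding $\min(\delta_j,G_j\tau_0)$. Cut every maximal burst of level $j$ into blocks of length $L_j$. At the $n$th time in a block use $\rho_t=1/n$. Thus $\hat\theta(t)$ is the mean of the iterates obtained so far in the current block.

## 4 Some Basic Relationships

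As in the proof in [12], we compare (2) with a recursion in which $\varphi\varphi^T$ is replaced by its mean:

$$
\bar x(t)=\bar x(t-1)+\mu_t\bigl[Q(\theta(t)-\bar x(t-1))+\varphi(t)e(t)\bigr],\qquad\bar x(0)=0.
$$

The difference $\Delta=x-\bar x$ satisfies

$$
\Delta(t)=(I-\mu_tQ)\Delta(t-1)+\mu_t\xi(t),\qquad \xi(t)=(\varphi(t)\varphi^T(t)-Q)(\theta(t)-x(t-1)). \tag{9}
$$

Integration over $\varphi(t)$ shows that $\xi(t)$ is uncorrelated with every $w(s)$, and with $\varphi(s)e(s)$ for $s\ne t$. Integration over $e(t)$ covers the case $s=t$. Hence $\Delta$ is uncorrelated with $\bar x$ and $\theta$, and

$$
\Pi(t)=\bar\Pi(t)+E\Bigl(\sum_ka_{t,k}\Delta(k)\Bigr)\Bigl(\sum_ka_{t,k}\Delta(k)\Bigr)^T, \tag{10}
$$

where $\bar\Pi(t)$ is the error covariance obtained with $\bar x$ in (3).

Suppose for the moment that

$$
0\le\mu_t\le\bar\mu\le\min\Bigl(\frac1\kappa,\frac1{2\beta}\Bigr),\qquad\sum_k|a_{t,k}|\le1\qquad\text{for all }t, \tag{11}
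$$

and put $\Gamma=\sup_tE|\theta(t)-\bar x(t-1)|^2$. Then $E|\xi(t)|^2\le\beta(\Gamma+E|\Delta(t-1)|^2)$. The two terms in the recursion (9) are uncorrelated, so

$$
E|\Delta(t)|^2\le(1-\mu_t/2)E|\Delta(t-1)|^2+\mu_t\bar\mu\beta\Gamma .
$$

By induction $E|\Delta(t)|^2\le2\bar\mu\beta\Gamma$. The same bound then holds for the norm of the last term in (10).

We next compute $\bar\Pi(t)$ for arbitrary gains. The components along an orthonormal eigenbasis of $Q$ are uncorrelated. For the eigenvalue $\lambda$, using the same letters for the components, we have

$$
\bar x(k)=(1-\lambda\mu_k)\bar x(k-1)+\lambda\mu_k(\theta(k)+\varepsilon(k)).
$$

Here $\varepsilon$ and $w$ are uncorrelated white noises with variances $1/\lambda=m_\lambda\ell_\lambda$ and $m_\lambda/\ell_\lambda$.

Fix $t$, which is suppressed in the notation. The weight of $\theta(s)+\varepsilon(s)$ in $\sum_ka_{t,k}\bar x(k)$ is

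$$
g_\lambda(s)=\lambda\mu_s\psi(s),\qquad \psi(s)=\sum_{k=s}^ta_{t,k}\prod_{i=s+1}^k(1-\lambda\mu_i).
$$

Put $S_\lambda(s)=1-\sum_{k=s}^tg_\lambda(k)$ for $1\le s\le t+1$. The error is $\sum_s[g_\lambda(s)\varepsilon(s)-S_\lambda(s)w(s)]$. Its variance is $m_\lambda V_\lambda(t)$, where

$$
V_\lambda(t)=\frac1{\ell_\lambda}\sum_{s=1}^tS_\lambda(s)^2+\ell_\lambda\sum_{s=1}^tg_\lambda(s)^2. \tag{12}
$$

Since $\Pi_*\ge(\gamma/\kappa)I$, we have proved the following.

**Lemma 1.** *For every scheme, $J(t)\ge\max_\lambda V_\lambda(t)$, where $\lambda$ runs over the eigenvalues of $Q$. Under (11), also $J(t)\le\max_\lambda V_\lambda(t)+2\kappa\beta\bar\mu\Gamma/\gamma$.*

### Eliminating the weights

Let $f(s)=1-\sum_{k=s}^ta_{t,k}$. From $\psi(t)=a_{t,t}$ and $\psi(s)=a_{t,s}+\psi(s+1)-g_\lambda(s+1)$ we get $\psi(s)=S_\lambda(s+1)-f(s)$. That is,

$$
S_\lambda(s+1)-S_\lambda(s)=\lambda\mu_s\bigl(S_\lambda(s+1)-f(s)\bigr). \tag{13}
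$$

The second round enters only through $f$, which is the same for all eigenvalues. It can therefore be eliminated.

Assume that $\kappa$ is an eigenvalue and that $\sigma:=\ell_\kappa\ge1$. Call an eigenvalue $\lambda\le\kappa/2$ *admissible*. With $r=\lambda/\kappa$, put

$$
Y_\lambda=\frac{S_\lambda-rS_\kappa}{1-r},\qquad Z=S_\kappa,\qquad U(t)=1+16J(t).
$$

By (13),

$$
D_\lambda(s):=Y_\lambda(s+1)-Y_\lambda(s)=\lambda\mu_s\bigl(Y_\lambda(s+1)-Z(s+1)\bigr),\qquad Y_\lambda(t+1)=1. \tag{14}
$$

Since $r\le1/2$, $\ell_\kappa\le\ell_\lambda$ and $r^2/\ell_\kappa\le1/\ell_\lambda$, Lemma 1 and (12) give

$$
\sum_{s=1}^tY_\lambda(s)^2\le U(t)\ell_\lambda,\qquad
\sum_{s=1}^tD_\lambda(s)^2\le\frac{U(t)}{\ell_\lambda},\qquad
\sum_{s=1}^tZ(s+1)^2\le U(t)\sigma. \tag{15}
$$

If there is no second round, so that $\hat\theta=x$, then $f=0$. In that case (14)–(15) also hold with the alternative definitions

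$$
Y_\lambda=S_\lambda,\qquad Z=0,\qquad\sigma=1,\qquad\text{all eigenvalues admissible}. \tag{16}
$$

The lower bounds use only (14)–(15). Introduce the exceptional set

$$
F_t=\{1\le s\le t:|Z(s+1)|>1/4\},\qquad |F_t|\le16U(t)\sigma.
$$

By (14),

$$
s\notin F_t\ \text{ and }\ |Y_\lambda(s+1)-1|\le\tfrac12\quad\Longrightarrow\quad \tfrac14\lambda|\mu_s|\le|D_\lambda(s)|\le2\lambda|\mu_s|. \tag{17}
$$

A small loss at time $t$ thus restricts the preceding steps from both sides.

**Lemma 2.** *Let $\lambda$ be admissible, $1\le n\le t$ and $nU(t)\le\ell_\lambda/4$. Then*

$$
\sum_{s\in(t-n,t]\setminus F_t}|\mu_s|\le2/\lambda .
$$

**Proof:** By (15) and the Cauchy–Schwarz inequality, $\sum_{s\in(t-n,t]}|D_\lambda(s)|\le1/2$. So $Y_\lambda$ stays within $1/2$ of $1$ on this window, and (17) applies. ∎

**Lemma 3.** *Let $\lambda$ be admissible, $U(t)\le K$ and $n=\lceil4K\ell_\lambda\rceil\le t$. Let $B\subset(t-n,t]$ satisfy $|B|+|F_t|\le\ell_\lambda/(16K)$. Then*

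$$
\sum_{s\in(t-n,t]\setminus B}|\mu_s|\,\mathbf 1\{|\mu_s|\le32Km_\lambda\}\ \ge\ \frac1{16\lambda}.
$$

**Proof:** By (15), some $s\in(t-n,t]$ has $|Y_\lambda(s)|\le1/2$. Let $s_0$ be the largest $s$ in this window with $|Y_\lambda(s)-1|\ge1/2$. Then $\sum_{s=s_0}^t|D_\lambda(s)|\ge1/2$, and $|Y_\lambda(s+1)-1|<1/2$ for $s_0\le s\le t$.

By Cauchy–Schwarz, the indices in $B\cup F_t$ contribute at most $1/4$ to this sum. By (15), those with $|D_\lambda(s)|>8K/\ell_\lambda$ contribute at most $1/8$. The remaining indices contribute at least $1/8$. For them, (17) and (4) give $|D_\lambda(s)|/(2\lambda)\le|\mu_s|\le32Km_\lambda$. ∎

For time averages we also need to cover the time axis by windows of varying length.

**Lemma 4.** *Let $n_1,\dots,n_N$ be integers in $[1,\bar n]$. Then $[1,N]$ is covered by $M$ of the windows $(t-n_t,t]$, where*

$$
(M-1)\log2\le\sum_{t=1}^N\frac1{n_t}+\frac12\log\bar n .
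$$

**Proof:** Put $s_0=N$ and $s_{i+1}=\min\{t-n_t:s_i\le t\le N\}$, and stop at the first $s_M\le0$. The minimizing window contains $(s_{i+1},s_i]$, and $k_i=s_i-s_{i+1}$ lies in $[1,\bar n]$.

For $1\le i<M$ and $s_i\le t<s_{i-1}$ we have $n_t\le t-s_{i+1}$. Hence

$$
\sum_{t=s_i}^{s_{i-1}-1}\frac1{n_t}\ge\log\Bigl(1+\frac{k_{i-1}}{k_i}\Bigr)\ge\log2+\frac12\log\frac{k_{i-1}}{k_i}.
$$

Now sum over $i$. The last terms telescope. ∎

## 5 Lower Bounds for Arbitrary Gains and Weights

**Theorem 1:** *Under the assumptions of Section 2, let $\kappa\ge\kappa_0(b)$ and $\gamma\le\kappa^{-b}$. Suppose that $\kappa$ and all the numbers $1,2,4,\dots$ below it are eigenvalues of $Q$. Then every scheme (2)–(3) with deterministic real $\mu_t$ and $a_{t,k}$ satisfies*

*(a) $J_{\max}\ge c\,\kappa^{b(1-b)/2}$,*

*(b) $J_{\rm av}\ge c\,\kappa^{b(1-b)/(6-4b)}$,*

*(c) $J_{\rm med}\ge c\sqrt{\log\kappa}$.*

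*Moreover:*

*(d) If $\mu_t$ is constant, then $\liminf_{t\to\infty}J(t)\ge c\,\kappa^{b(1-b)/2}$.*

*(e) If $\hat\theta=x$ and $\gamma\le\kappa^{-3}$, then $J_{\rm av}\ge c\,\kappa^{(1-b)/2}$.*

**Remark 1:** The gains may be designed with full knowledge of the distributions. They need not be small or positive, the recursion (2) need not be stable, and the weights need not sum to one.

**Remark 2:** Each part other than (c) uses at most four eigenvalues, and so has an example in dimension four. These parts also yield bounds for the ordinary mean square error. Keep only the eigenvalues used, and give $\lambda$ the multiplicity $\lceil\lambda^{1-b}\rceil$. Each eigenspace then contributes between $\gamma$ and $2\gamma$ to $\operatorname{tr}\Pi_*$. Hence $\max_\lambda V_\lambda(t)\le8\operatorname{tr}\Pi(t)/\operatorname{tr}\Pi_*$, and this quantity can replace $J(t)$ in the proofs.

**Remark 3:** The exponent in (b) can be understood as follows. To keep a loss $K$ in the slowest direction, the steps must be substantial during a fraction $K^{-2}$ of the time. During such periods the time average permits a loss of $K^3$ in the other directions, but no more.

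**Proof:** In each part we may assume that the loss in question is finite. We bound a quantity $K=2+16\times(\text{that loss})$ from below, which suffices when $\kappa$ is large.

*Parts (b) and (e).* Let $K=2+16J_{\rm av}$, so that $\sum_{t\le N}U(t)\le KN$ for large $N$. Let $\nu$ be an admissible eigenvalue, and write $\ell=\ell_\nu$. We shall prove

$$
K\ge c\min\bigl\{\nu^{(1-b)/2},\ (\ell/\sigma)^{1/6}\bigr\}. \tag{18}
$$

Let $A=10^6$. We may assume that $\ell\ge A^2K^6\sigma$, since otherwise (18) holds. Put

$$
n_t=\Bigl\lfloor\frac{\ell}{4\min(U(t),AK^3)}\Bigr\rfloor .
$$

Then $1\le n_t\le\ell$ and $1/n_t\le8U(t)/\ell$. For large $N$, Lemma 4 covers $[1,N]$ by $M\le12KN/\ell$ windows $(t-n_t,t]$.

Let $B\subset[1,N]$ consist of the interval $[1,\ell]$, the chosen windows with $U(t)>AK^3$, and the sets $F_t$ belonging to the other chosen windows. Each chosen window adds to $B$ at most

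$$
\max\Bigl(\frac{\ell}{4AK^3},\,16AK^3\sigma\Bigr)\le\frac{16\ell}{AK^3}
$$

points. Lemma 2 applies to each chosen window with $t>\ell$ and $U(t)\le AK^3$. Thus, for large $N$,

$$
|B|\le\frac{200N}{AK^2},\qquad\sum_{s\in[1,N]\setminus B}|\mu_s|\le\frac{2M}\nu\le24KNm_\nu. \tag{19}
$$

Now let $n=\lceil16K\ell_1\rceil\le17K\ell_1$. Each $s$ lies in at most $n$ of the windows $(t-n,t]$. By (19) and Markov's inequality, each of the conditions

$$
U(t)\le4K,\qquad|B\cap(t-n,t]|\le\frac{13600\,\ell_1}{AK},\qquad\sum_{s\in(t-n,t]\setminus B}|\mu_s|\le1632K^2\ell_1m_\nu
$$

fails for at most $N/4$ of the times $t\in[n,N]$. For large $N$ some such $t$ satisfies all three. For this $t$ we also have $|F_t|\le64K\sigma\le64\ell_1/(AK)$, and so

$$
|B\cap(t-n,t]|+|F_t|\le\ell_1/(64K).
$$

Lemma 3, with $\lambda=1$ and $4K$ in place of $K$, gives

$$
1/16\le1632K^2\ell_1m_\nu=1632K^2\nu^{b-1}.
$$

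This proves (18).

For (b), let $\nu$ be the largest power of two not exceeding $\kappa^{b/(3-2b)}$. Since $\ell/\sigma=(\kappa/\nu)^b$, both terms in (18) have order $\kappa^{b(1-b)/(6-4b)}$. For (e), use (16) with $\nu=\kappa$, and note that $\ell/\sigma\ge\kappa^{3-b}\ge\kappa^{3(1-b)}$.

*Part (a).* Let $K=2+16J_{\max}$, so that $U(t)\le K$ for all $t\ge t_0$. Let $\nu$ be the largest power of two not exceeding $\kappa^b$. For large $\kappa$, both $\nu$ and $2\nu$ are admissible. Put

$$
\ell=\ell_\nu,\qquad\eta=K\sqrt{\sigma/\ell}.
$$

If $\eta$ exceeds a small absolute constant $\eta_0$, then $K\ge\eta_0(\kappa/\nu)^{b/2}$ and (a) follows. So assume $\eta\le\eta_0$.

We shall show that every late interval of a certain length contains little total gain. Lemma 2 is not enough for this, since negative weights can hide large steps inside $F_t$. We therefore use truncated steps, which do not depend on $t$. Put $H=K/(\ell\eta)$. Then $K/\ell\le\eta^2$, $H\le\eta$ and $HK\sigma=\eta$. Let

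$$
\mu_k^\circ=\mu_k\,\mathbf 1\{\nu|\mu_k|\le H\}.
$$

Let $\lambda\in\{\nu,2\nu\}$ and $t\ge t_0$. We claim that if $|Y_\lambda(k+1)-1|\le1/2$ for $s\le k\le t$, then

$$
\log Y_\lambda(s)=-\lambda\sum_{k=s}^t\mu_k^\circ+O(\eta), \tag{20}
$$

with an absolute implied constant.

Indeed, $\sum D_\lambda^2\le2K/\ell\le2\eta^2$, and therefore

$$
\log Y_\lambda(s)=\sum_{k=s}^t\log\Bigl(1-\frac{D_\lambda(k)}{Y_\lambda(k+1)}\Bigr)=-\sum_{k=s}^t\frac{D_\lambda(k)}{Y_\lambda(k+1)}+O(\eta^2).
$$

It remains to sum $|D_\lambda(k)/Y_\lambda(k+1)-\lambda\mu_k^\circ|$ over three classes of indices.

- For $k\in F_t$, the sum is at most $2\sqrt{2K|F_t|/\ell}+2H|F_t|=O(\eta)$.
- For $k\notin F_t$ with $\nu|\mu_k|>H$, (17) gives $|D_\lambda(k)|\ge H/4$. The sum is at most $(8/H)\sum D_\lambda^2\le16\eta$.
- For the other $k$, (14) and (17) show that the term equals $\lambda|\mu_kZ(k+1)|/Y_\lambda(k+1)\le8|D_\lambda(k)Z(k+1)|$. The sum is $O(\eta)$ by (15) and Cauchy–Schwarz.

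This proves (20).

Fix any $s>\max(t_0,\ell)$. Let $t\ge s$ be the first time at which

$$
\nu\Bigl|\sum_{k=s}^t\mu_k^\circ\Bigr|\ge\frac1{20}\qquad\text{or}\qquad t-s>4K\ell.
$$

For $s\le s'\le t$ we then have $\lambda|\sum_{k=s'}^t\mu_k^\circ|\le1/5+4\eta$. Backward induction from $Y_\lambda(t+1)=1$, using (20), shows that $|Y_\lambda-1|\le1/2$ on all of $[s,t+1]$. By (15), $(t-s+1)/4\le K\ell$, so it is the first stopping condition that holds. Hence

$$
Y_\nu(s)=e^{\pm1/20}+O(\eta),\qquad Y_{2\nu}(s)=e^{\pm1/10}+O(\eta),
$$

with the same sign in both. For small $\eta_0$ these two numbers differ by at least $1/25$.

Let $n=\lfloor\ell/(20000K)\rfloor$, which is positive since $\ell/K\ge\eta^{-2}$. For both values of $\lambda$, Cauchy–Schwarz gives $\sum_{k=s-n}^{s-1}|D_\lambda(k)|\le1/100$. So $|Y_\nu-Y_{2\nu}|\ge1/50$ on $[s-n,s]$. Eliminating $Z$ from (14) gives

$$
\mu_k\bigl(Y_\nu(k+1)-Y_{2\nu}(k+1)\bigr)=\frac{D_\nu(k)}\nu-\frac{D_{2\nu}(k)}{2\nu}.
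$$

Consequently

$$
\sum_{k=s-n}^{s-1}|\mu_k|\le1/\nu\qquad\text{for every large }s. \tag{21}
$$

Finally, apply Lemma 3 at a late time $t$, with $\lambda=1$ and $B=\emptyset$. Its hypothesis holds because $|F_t|\le16\eta^2\ell/K$ and $\ell\le\ell_1$. Its window is covered by at most $CK^2\ell_1/\ell$ intervals of the form in (21). Thus

$$
1/16\le CK^2\ell_1/(\ell\nu)=CK^2\nu^{b-1},
$$

which gives (a).

*Part (d).* Let $K=2+16\liminf J(t)$, and take a late $t$ with $U(t)\le K$. Define $\nu$, $\ell$ and $\eta$ as in (a). Again we may assume $\eta\le\eta_0$.

With $n=\lfloor\ell/(4K)\rfloor\ge\ell/(8K)$ we have $|F_t|\le n/2$. Lemma 2 then gives $|\mu|\le32Km_\nu$. Lemma 3 with $\lambda=1$ gives $1/16\le5K\ell_1|\mu|\le160K^2\nu^{b-1}$, as required.

*Part (c).* Let $K=2+16J_{\rm med}$. We may assume $256K^2\le\kappa^{b/2}$, since otherwise (c) holds. For large $N$, at least $N/3$ of the times $t\in[\lceil4K\ell_1\rceil,N]$ have $U(t)\le K$. At each of them, Lemma 3 applies with $B=\emptyset$ to every power of two $\lambda\le\sqrt\kappa$.

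Sum over these times. Each $s$ is counted at most $5K\ell_\lambda$ times, so by (4),

$$
\sum_{s=1}^N\frac{|\mu_s|}{32Km_\lambda}\,\mathbf 1\{|\mu_s|\le32Km_\lambda\}\ge\frac N{7680K^2}.
$$

Now sum over $\lambda$. The numbers $m_\lambda$ form a geometric sequence, so each $s$ contributes at most $1/(1-2^{b-1})$ to the left side. There are at least $\frac12\log_2\kappa$ values of $\lambda$. Hence $K^2\ge c\log\kappa$. ∎

## 6 Attaining the Bounds

**Theorem 2:** *Under the assumptions of Section 2, let $\gamma\le\gamma_0(b,\kappa,\beta,d)$. The following holds for every $Q$ with spectrum in $[1,\kappa]$.*

*(a) The constant gains (6) give $J_{\max}\le3\kappa^{b(1-b)/2}+1$. LMS alone, with $\mu=\gamma\kappa^{(b-1)/2}$, gives $J_{\max}\le2\kappa^{(1-b)/2}+1$.*

*(b) Let $q$ be the smallest power of two with $q\ge\kappa^{b(1-b)/(6-4b)}$. Then the burst algorithm gives $J_{\rm av}\le C\kappa^{b(1-b)/(6-4b)}$.*

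*(c) Let $q$ be the smallest power of two with $q^2\ge2(p+1)$. Then the burst algorithm, with or without its second round, gives $J_{\rm med}\le C\sqrt{\log\kappa}$.*

**Remark 4:** The gains depend only on $b$, $\kappa$ and $\gamma$. Theorems 1 and 2 with $b=1/2$ give the table in Section 1.

**Remark 5:** For $b=1/2$, the algorithm in (b) uses only a fraction $O(\kappa^{-1/8}\log\kappa)$ of the observations. For the regressors of Theorem 1, its average loss is nevertheless smaller, by a factor at least $c\kappa^{1/16}$, than that of every scheme with a constant step.

**Proof:** In all cases the estimates below give $\Gamma=O(\gamma)$, and clearly $\bar\mu=O(\gamma)$, for fixed $b,\kappa,d$. So for small $\gamma$, (11) holds and the last term in Lemma 1 is at most $1$. It suffices to bound $V_\lambda(t)$ uniformly in $\lambda\in[1,\kappa]$. Write $m=m_\lambda$ and $\ell=\ell_\lambda$.

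*Part (a).* Let $X$ be the sum of two independent geometric variables on $\{0,1,\dots\}$, with parameters $\mu\lambda$ and $\rho$. Then $g_\lambda(s)=P(X=t-s)$ and $S_\lambda(s)=P(X>t-s)$. Hence

$$
\sum S_\lambda^2\le EX\le\frac1{\mu\lambda}+\frac1\rho,\qquad
\sum g_\lambda^2\le\max g_\lambda\le\min(\mu\lambda,\rho)\le(\mu\lambda)^b\rho^{1-b}.
$$

Inserting this and (6) in (12) gives

$$
V_\lambda(t)\le\kappa^{b(1-b)/2}\bigl(\lambda^{b-1}+(\lambda/\kappa)^b+1\bigr)\le3\kappa^{b(1-b)/2}.
$$

With only the first geometric variable, the same calculation gives $V_\lambda(t)\le m/\mu+\mu/m$ for LMS alone. This proves the second assertion, and also that $\Gamma=O(\gamma)$ for both choices of $\mu$.

*The first round of the burst algorithm.* Let $\Phi(s,t)=\prod_{k=s}^t(1-\lambda\mu_k)$, where all factors lie in $[0,1]$. Then $\bar x(t)-\theta(t)=z(t)-\zeta(t)$, with

$$
\zeta(t)=\sum_{s=1}^t\Phi(s,t)w(s),\qquad z(t)=\sum_{s=1}^t\lambda\mu_s\Phi(s+1,t)\varepsilon(s).
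$$

We claim that

$$
E\zeta(t)^2\le Cqm,\qquad Ez(t)^2\le C(qm+\mu_t). \tag{22}
$$

Choose $j$ with $\tau_j\le\ell<2\tau_j$, so that $\lambda/\Lambda_j>2^{-1/b}$. The heights increase with the level, since $h_{j+1}=2^{(1-b)/b}h_j$. Therefore any $q\tau_j$ consecutive steps add up to at least $h_j\delta_j=1/\Lambda_j$. Over such a stretch, $\Phi$ is multiplied by at most $\exp(-2^{-1/b})$. Thus $\sum_s\Phi(s,t)^2\le Cq\ell$. Since $w$ has variance $m/\ell$, the first bound follows.

For the second bound, $\sum_s\lambda\mu_s\Phi(s+1,t)\le1$ gives

$$
Ez(t)^2\le\max_{s\le t}\mu_s\Phi(s+1,t).
$$

Consider $s\le t$ with $i=j(s)\ge0$. If $i=0$, then $\mu_s\le qm$ because $\Lambda_0\ge\kappa$. If $1\le i\le j(t)+1$, then $\mu_s\le C\mu_t$. In the remaining case, $t$ lies beyond both the level $i$ burst containing $s$ and the level $i-1$ burst that follows it. With $u=\lambda/\Lambda_i$ we get

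$$
\mu_s\Phi(s+1,t)\le h_ie^{-\lambda/\Lambda_{i-1}}=qm\,u^{1-b}\exp(-2^{-1/b}u)\le Cqm .
$$

This proves (22), and hence $\Gamma=O(\gamma)$.

*Part (c).* Outside the bursts we have $\mu_t=0$ and $\hat\theta(t)=x(t)$, so $V_\lambda(t)\le Cq$ by (22). The bursts have density at most $(p+1)/q^2\le1/2$, and $p\le1+b\log_2\kappa$.

*Part (b).* Let $t$ be the $n$th time in a block of a maximal burst of level $i$, and put $t'=t-n$. The step equals $h=h_i$ throughout the block. The level $j(\cdot)$ drops by at most one at a time, so $\mu_{t'}\le Ch$. By (22), $Ez(t')^2\le C(qm+h)$.

The drift part of the error is the mean of $\theta(k)-\theta(t)-\zeta(k)$ over $t'<k\le t$. Its variance is at most $Cm(q+n/\ell)$.

With $\alpha=1-\lambda h$, summing the geometric series shows that the noise part is

$$
\frac1n\sum_{k=1}^nz(t'+k)=\frac{z(t')}n\sum_{k=1}^n\alpha^k+\frac1n\sum_{k=1}^n(1-\alpha^{n-k+1})\,\varepsilon(t'+k).
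$$

Put $u=n\lambda h$. The variance of this expression is at most

$$
C(qm+h)\min(1,u^{-2})+\frac hu\min(1,u^2)\le Cqm+Ch\,u^{b-1}.
$$

By (7), $h^b\delta_i^{b-1}=q\gamma$, so $hu^{b-1}/m=q(\delta_i/n)^{1-b}$. Since $\ell\ge\tau_0$, we obtain a bound that is free of $\lambda$:

$$
V_\lambda(t)\le C\bigl(q+n/\tau_0+q(\delta_i/n)^{1-b}\bigr). \tag{23}
$$

The mean of the right side over $n=1,\dots,L_i$ is at most

$$
C\bigl(q+L_i/\tau_0+q(\delta_i/L_i)^{1-b}\bigr).
$$

The middle term is at most $G_i$. The last term equals $q$ if $L_i=\delta_i$. Otherwise $L_i>G_i\tau_0/2$, and by (8) the last term is at most $2G_i$. So the mean over any block of level $i$ is at most $C(q+G_i)$.

Level $i$ has density $q^{-2}$, the $G_i$ grow geometrically, and $V_\lambda(t)\le Cq$ outside the bursts. Therefore

$$
J_{\rm av}\le Cq+Cq^{-2}\sum_{i=0}^pG_i\le Cq+Cq^{-2}\bigl(q^b\kappa^{b(1-b)}\bigr)^{1/(2-b)}.
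$$

By the choice of $q$ we have $\kappa^{b(1-b)}\le q^{6-4b}$, so the right side is at most $Cq$. ∎

## 7 Conclusions

We have determined, up to constant factors, how well LMS with a second round of averaging can track in the worst case. The result is for i.i.d. regressors, slow drift of the form in Section 2, and predetermined scalar gains.

Ljung's conclusion that averaging does not give optimal tracking holds for this whole class: no steps and weights keep the loss bounded as $\kappa$ grows. The accuracy of RLS is, however, not the limit. For isotropic drift, retuning the two constant gains reduces the loss from $\kappa^{1/4}$ to $\kappa^{1/8}$, and nothing better can be maintained at all late times. On time average, bursts combined with averaging reduce it to $\kappa^{1/16}$, which is again best possible. Neither device achieves this alone.

These are statements about orders of magnitude. The constants have not been optimized, and we do not claim that bursts pay off at moderate $\kappa$. The lower bounds do not cover data dependent gains, matrix gains, momentum, several parallel filters, or feedback of the average into the first round.
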